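\documentclass[12pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Go}{\Gamma_{\mathrm o}}
\newcommand{\Ge}{\Gamma_{\mathrm e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{On Enumeration and Elimination of Trapping Sets of 4-Cycle-Free LDPC Codes with Large Variable Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper is concerned with finding and removing the trapping sets of an arbitrary variable-regular low-density parity-check (LDPC) code of length $n$ and girth at least 6, when the variable degree $d$ is large and the check degrees are at most polynomial in $d$. We first prove that a variable node lies in at most $2^{\varepsilon a}$ connected $(a,b)$ elementary trapping sets (ETSs) with $b\le a$, where $\varepsilon=O((\log d)^{3/2}/\sqrt d)$. A layered search lists all of them in time $n2^{\varepsilon a}\mathrm{poly}(a,d)$. For branch-and-bound search with a natural linear programming bound, no branching rule improves the order of $\varepsilon$ in the worst case. We then prove that, for any fixed $\rho<1/2$ and all large $d$, every such code can be shortened to length at least $\rho n$ so that no elementary absorbing set of any size remains. The constant $1/2$ is best possible. Any fixed $\rho<1$ suffices to remove all ETSs with $b\le a$. Both elimination results extend to non-elementary sets with bounded induced check degrees. If all check degrees equal $D$ and the second singular value of the parity-check matrix is $O(\sqrt d)$, they extend to all sets of size up to $n/(32D)$, and for $\rho<1/2$ bit flipping then corrects $\Omega(n/D)$ errors. The results are asymptotic in $d$ and are not informative for small variable degrees.
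\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{t} low noise levels, an iterative decoder of a low-density parity-check (LDPC) code fails mostly on a few subgraphs of the Tanner graph, called \emph{trapping sets} \cite{Ric}. A trapping set with $a$ variable nodes and $b$ unsatisfied check nodes is in the class $(a,b)$. Most attention has gone to \emph{elementary trapping sets} (ETSs), in which no check node has degree above two, and to \emph{absorbing sets} \cite{Dol}. Two tasks drive this research. One is to list the harmful sets of a given code, in order to predict its error floor. The other is to modify the code so that they disappear.

Karimi and Banihashemi \cite{KB} classified the small ETSs for variable degrees 3 to 6. They found that most of them are \emph{layered supersets} of short cycles: they can be grown one variable node at a time, where each new node meets at least two unsatisfied check nodes and no satisfied one. In their tables, exceptions become rarer as the variable degree grows. Hashemi and Banihashemi \cite{HB} made the search exhaustive by adding two more expansions. Exhaustive searches of branch-and-bound type appear in \cite{WKP}, \cite{RY}, \cite{KW}. On the negative side, finding the smallest ETSs is NP-hard \cite{MM}, \cite{DB}. Dehghan and Banihashemi \cite{DB} point out that the search of \cite{HB} is linear in the block length for fixed $a$ and $b$, but that this says little about its dependence on $a$ and $b$. For variable degree $d$ and check degree $D$, counting all connected sets gives the bound $(edD)^a$ per variable node, which deteriorates as the degrees grow.

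On the design side, Ivkovic \emph{et al.} \cite{ICV} removed known trapping sets using graph covers. Milenkovic \emph{et al.} \cite{MKL} and Wang \emph{et al.} \cite{WDW} used shortening to remove short cycles and particular small absorbing sets from circulant-based codes. Chen \emph{et al.} \cite{CCLM} studied the bias of randomly shortened linear codes. Hsieh \emph{et al.} \cite{HMMP} obtained unique-neighbor expansion from spectral expansion through a graph product, which replaces the check nodes. For the incidence graph of a finite plane, ETSs are arcs. Arcs were counted, and studied in random subsets of the plane, by Roche-Newton and Warren \cite{RW} and Bhowmick and Roche-Newton \cite{BR}; see also Nenadov \cite{Nen}. These are the closest precedents for our bounds. They rely on the abundance of collinear triples in large point sets, which has no counterpart in a general Tanner graph.

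In this work, we address both tasks for \emph{every} code of girth at least 6 whose variable degree $d$ is large compared with a power of $\log D$. For the first task, we show that the connected ETSs with $b\le a$ can be listed at a cost of $2^{\varepsilon a}$ per variable node, up to polynomial factors, where $\varepsilon=O(\log^{3/2}(dD)/\sqrt d)$ (Theorem~\ref{t:list}). The base of the exponential thus tends to one as the degrees grow in proportion. For check degrees polynomial in $d$, the order of $\varepsilon$ is optimal within a class of branch-and-bound searches (Theorem~\ref{t:lower}).

For the second task, we show that deleting an arbitrarily small fixed fraction of the columns of the parity-check matrix removes all ETSs with $b\le a$. Deleting slightly more than half removes all elementary absorbing sets (Theorem~\ref{t:short}). No bound on the size of the sets is needed. The fraction one half cannot be improved, and we also find the optimal tradeoff between the length kept and $b/(da)$ (Theorem~\ref{t:trade}). Theorem~\ref{t:short} covers non-elementary sets with bounded check degrees as well. For regular graphs with second singular value $O(\sqrt d)$, it covers all sets of size up to $n/(32D)$, where $n$ is the block length, and yields a guarantee for bit-flipping decoding (Corollary~\ref{c:flip}). The constants are large, and we claim nothing for the degrees 3 to 6 tabulated in \cite{KB}.

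Several ingredients are borrowed. Describing a set by a short fingerprint is the principle of the container method \cite{BMS}, \cite{ST}. Our search combines the layered growth of \cite{KB} with maximum cardinality search \cite{TY}, and its analysis follows Littlestone's mistake bound for Winnow \cite{Lit}. The shortening argument is a transference result in the spirit of \cite{CG}. It uses the low-complexity gradient idea of Chatterjee and Dembo \cite{CD} and a boosting iteration as in \cite{TTV}.

Section II fixes the notation. Section III presents the search and its lower bound. Section IV describes the sets that can survive random shortening, and Section V derives the elimination results. Section VI concludes the paper.

\section{Definitions and Notations}

Throughout, $G=(L\cup R,E)$ is the Tanner graph of a binary parity-check matrix $H$, with $n=|L|$ variable nodes. Every variable node has degree $d\ge2$, every check node has degree at most $D$, where $D\ge 2$, and \emph{the girth is at least 6}. We write
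\[
\ell=\log_2(2dD).
\]
For brevity, variable nodes are called \emph{nodes} and check nodes are called \emph{checks}. Two distinct nodes are \emph{adjacent} if they share a check. By the girth condition, they share at most one. Connectivity and distance refer to this adjacency. The set of nodes on a check $c$ is $N(c)$. For a nonnegative vector $y$ indexed by $L$, let $|y|=\sum_u y_u$ and $y(c)=\sum_{u\in N(c)}y_u$.

For $S\subseteq L$, let $\one_S$ be its indicator vector, $\Gamma(S)$ its set of checks, and $G(S)$ the subgraph induced by $S\cup\Gamma(S)$. The checks of odd and of even degree in $G(S)$ are called \emph{unsatisfied} and \emph{satisfied}, and form the sets $\Go(S)$ and $\Ge(S)$. A nonempty set $S$ is an $(a,b)$ \emph{trapping set}, where $a=|S|$ and $b=|\Go(S)|$. It is \emph{elementary} if all checks of $G(S)$ have degree at most two. It is \emph{absorbing} if each of its nodes has more satisfied than unsatisfied checks. We call it \emph{dominant} if $b\le a$, which is the range singled out in \cite{KB}. The number of degree-one checks of $G(S)$ is $b_1(S)$, and $S$ is a \emph{stopping set} if $b_1(S)=0$.

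\emph{Shortening} the code to $P\subseteq L$ means deleting the columns of $H$ outside $P$. The trapping sets of the shortened code are those of $G$ that lie in $P$. If the original rate is $R_0$ and $|P|\ge\rho n$, the new rate is at least $1-(1-R_0)/\rho$.

Besides the Markov, Chebyshev and Chernoff inequalities, we use three standard facts.
\begin{itemize}
\item For $0<M\le N$, a set of at most $N$ elements has at most $(eN/M)^M$ subsets of size at most $M$.
\item (Bernstein) A sum of independent $[0,1]$-valued variables with total variance at most $V$ exceeds its mean by $s$ or more with probability at most $\exp(-s^2/(2V+2s/3))$.
\item (McDiarmid) A function of $N$ independent variables, each of which can change it by at most $\omega$, exceeds its mean by $s$ or more with probability at most $\exp(-2s^2/(N\omega^2))$.
\end{itemize}

\section{Layered Search for Dominant ETSs}

\subsection{The Search and Its Complexity}

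A \emph{state} is a pair $(I,X)$ of disjoint sets of included and excluded nodes. Suppose that $I$ is an ETS. A node $u\notin I\cup X$ is \emph{available} if it has no check in $\Ge(I)$. Let $r(u)$ be the number of its checks in $\Go(I)$. An available node with $r(u)\ge1$ is a \emph{candidate}, and the state is \emph{terminal} if there is no candidate.

A state is \emph{$a$-feasible} if some $x\in[0,1]^L$, equal to 1 on $I$ and to 0 on $X$, satisfies
\begin{equation}\label{e:lp}
|x|\le a,\qquad s_c:=2-x(c)\ge0\ \ \text{for all }c\in R,\qquad \sum_{c\in\Gamma(I)}s_c\le a .
\end{equation}
This is a linear relaxation of the requirement that $I$ extend, avoiding $X$, to an ETS with at most $a$ nodes and at most $a$ unsatisfied checks. The same $x$ works if $I$ and $X$ are made smaller. Outside $I$, the vector $x$ vanishes on all nodes that are not available. Hence
\begin{equation}\label{e:mass}
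\sum_{u\in N(c),\ u\text{ available}}x_u=1-s_c\qquad\text{for every }c\in\Go(I).
\end{equation}

The search starts from a state $(\{v\},\emptyset)$, in which every node has \emph{weight} $1/(dD)$. Routine 1 splits a state in two and guesses which child is the right one. The other child is called a \emph{surprise}. Let $\tau=2\sqrt{d\ell}$.

\medskip
\hrule\smallskip
\noindent\textbf{Routine 1: Splitting a non-terminal state $(I,X)$}
\smallskip\hrule
\begin{enumerate}
\item The \emph{pivot} $u$ is the candidate with the largest $r(u)$. Ties are broken by index.
\item A check $c$ of $u$ in $\Go(I)$ is \emph{light} if the available nodes of $N(c)\setminus\{u\}$ have total weight less than $1/2$. Otherwise it is \emph{heavy}.
\item Guess ``in'' if $r(u)>\tau$ and more than $r(u)/2$ of these checks are light. Otherwise guess ``out.''
\item The child ``in'' is $(I\cup\{u\},X)$, and the child ``out'' is $(I,X\cup\{u\})$. Both inherit the weights.
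\item If the guess was ``in,'' then in the child ``out'' double the weight of every available node that lies on a light check of $u$.
\end{enumerate}
\hrule
\medskip

Note that $I$ always remains a connected ETS. The key fact is that the guess is rarely wrong.

\begin{lemma}\label{l:surprise}
Let $d\ge16\ell$. A path of the search that ends in an $a$-feasible state has at most $adD$ steps, and at most $M=9a\sqrt{\ell/d}$ of them are surprises.
\end{lemma}

\begin{IEEEproof}
Fix a vector $x$ satisfying \eqref{e:lp} at the last state. Then \eqref{e:mass} holds at every state of the path. At most $adD$ nodes lie on the checks of the final set $I$. The pivots are distinct nodes of this kind, which bounds the number of steps. A node that ceases to be available never becomes available again, and $r(u)$ does not decrease while $u$ is available. There are three types of surprises. Let $n_1,n_2,n_3$ be their numbers.

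\underline{Type 1: a pivot with $r(u)\le\tau$ is included.} At least $d-\tau$ new checks enter $\Gamma(I)$. Apply \eqref{e:mass} to them just after the step, and sum over all steps of this type. Each check occurs once. If an available node $u'$ lies on one of the new checks, then $r(u')\le\tau$ before the step, by the choice of the pivot, and $r(u')$ increases by one. Each node therefore occurs at most $\tau+1$ times. Thus $n_1(d-\tau)-a\le(\tau+1)a$. Since $\tau\le d/2$,
\[
n_1\le 2(\tau+2)a/d\le5a\sqrt{\ell/d}.
\]

\underline{Type 2: the guess is ``in'' and the pivot is excluded.} Let $\Pi$ be the number of light checks, summed over these steps. Then $n_2\le2\Pi/\tau$. Only weights below $1/2$ are doubled, so all weights stay below 1, and each node is doubled at most $\ell-1$ times. A check is counted in $\Pi$ at most $\ell$ times, because the pivot at its last occurrence was doubled at each earlier occurrence. Apply \eqref{e:mass} to the light checks just after each of these steps. By the girth condition, an available node lies on at most one light check of a given step. Summing gives $\Pi-\ell a\le(\ell-1)a$, that is, $\Pi+a\le2\ell a$.

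\underline{Type 3: the guess is ``out'' and a pivot with $r(u)>\tau$ is included.} More than $\tau/2$ heavy checks become satisfied. They share no node other than $u$, so nodes of total weight more than $\tau/4$ cease to be available. All such nodes lie on checks of the final set $I$, so their initial weights sum to at most $a$. All doublings together add at most $\Pi/2$. Hence $n_3\le(4a+2\Pi)/\tau$.

It follows that $n_2+n_3\le4(a+\Pi)/\tau\le8\ell a/\tau=4a\sqrt{\ell/d}$.
\end{IEEEproof}

\medskip
\hrule\smallskip
\noindent\textbf{Algorithm 1: Listing the connected ETSs with at most $a$ nodes and at most $a$ unsatisfied checks}
\smallskip\hrule
\begin{enumerate}
\item For each $v\in L$, apply Routine 1 recursively, starting from $(\{v\},\emptyset)$.
\item Abandon a path when $|I|>a$ or when it has more than $M$ surprises.
\item At each remaining terminal state, output $I$ if $|\Go(I)|\le a$.
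\end{enumerate}
\hrule
\medskip

\begin{theorem}\label{t:list}
Let $G$ have girth at least 6 and $d\ge16\ell$, and put $\varepsilon=14\,\ell^{3/2}/\sqrt d$. For every $a$, each node lies in at most $2^{\varepsilon a}$ connected ETSs with at most $a$ nodes and at most $a$ unsatisfied checks. Algorithm~1 lists all such ETSs of $G$ in time $n\,2^{\varepsilon a}\,\mathrm{poly}(a,d,D)$.
\end{theorem}

\begin{IEEEproof}
Let $S$ be such an ETS and $v\in S$. Follow the path that includes a pivot exactly when it belongs to $S$. The vector $\one_S$ shows that every state on this path is $a$-feasible, so by Lemma~\ref{l:surprise} the path is not abandoned. The nodes of $S\setminus I$ are available because $S$ is elementary. If $I\ne S$, one of them is a candidate because $S$ is connected. The path thus ends with $I=S$.

A path from $v$ is determined by its length and the positions of its surprises. If it ends in a terminal state, the positions alone determine it. The number of choices for the positions is at most
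\[
(e\,adD/M)^M\le(d^{3/2}D)^M\le2^{3\ell M/2}\le2^{\varepsilon a}.
\]
This proves the count, and shows that at most $(adD+1)2^{\varepsilon a}$ states are kept for each $v$. Processing a state involves only the nodes on the checks of $I$.
\end{IEEEproof}

\begin{remark}
Error floors are commonly estimated by summing failure probabilities over dominant ETSs. Suppose that the term of a connected dominant ETS $S$ is at most $2^{-\zeta|S|}$, for a fixed $\zeta\ge2\varepsilon$. By Theorem~\ref{t:list}, the sets of size above $a$ contribute at most $n\sum_{j>a}2^{-\zeta j/2}$. The sets needed to evaluate the sum within an additive error $\Delta$ can therefore be listed in time $n(n/\Delta)^{2\varepsilon/\zeta}$, up to a factor polynomial in $d$, $D$ and $\log(n/\Delta)$.
\end{remark}

\subsection{Optimality Among Branch-and-Bound Searches}

A \emph{branch-and-bound tree at $v$} is a binary tree of states with root $(\{v\},\emptyset)$. Each internal state is split on an arbitrary node outside $I\cup X$, and each leaf is terminal or is not $a$-feasible. By the preceding proof, the pivots of Routine 1 give such a tree with $2^{\varepsilon a}\mathrm{poly}(a,d,D)$ states. The next result shows that, in the worst case, other branching rules gain at most a constant factor in the exponent.

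\begin{theorem}\label{t:lower}
For every sufficiently large $d$, every $g\ge6$, and every sufficiently large even $a$, there is a Tanner graph with variable degree $d$, check degrees at most $2d^{10}$ and girth at least $g$ with the following property. For some node $v$, every branch-and-bound tree at $v$ has at least $\exp\big(a(\ln d)^{3/2}/(13\sqrt d)\big)$ states.
\end{theorem}

\begin{IEEEproof}
Let $q=a/2$ and $t=\lfloor(q/6)\sqrt{(\ln d)/d}\rfloor$. Take $d$ groups of $q$ checks, and $qd^{10}$ nodes. Join each node to one check in each group, uniformly and independently. With positive probability, the following three properties hold.

(i) \emph{Every set of at most $2t$ nodes induces at most $q\ln d$ checks of degree two or more.} Expose the $2td$ edges of a set of $2t$ nodes one at a time. Each repeats an earlier check with conditional probability at most $2t/q$. The number of repetitions is dominated by a binomial variable of mean at most $(q\ln d)/9$. It reaches $q\ln d$ with probability at most $(e/9)^{q\ln d}\le d^{-q}$. There are at most $2^q$ such sets when $d$ is large.

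(ii) Let $Z$ and $O$ be disjoint sets of checks such that $|Z|\le q\ln d$ and $Z\cup O$ has at most $2t$ checks in each group. Put $\mu_c=0$ on $Z$ and $\mu_c=1$ on $O$. On the other checks of a group, let $\mu_c$ be the constant that makes the sum over the group equal to $q$. If $Z_i$ is the part of $Z$ in group $i$, this constant is at most $1+2|Z_i|/q\le2$. Define
\[
y_u=d^{-10}\prod_{c\in\Gamma(\{u\})}\mu_c\le d^{-10}e^{2|Z|/q}\le d^{-8}.
\]
\emph{For all such $Z$ and $O$, we have $\sum_c|y(c)-\mu_c|\le q/d$.} Indeed, $y(c)$ has mean $\mu_c$ and variance at most $2d^{-8}$, so the sum has mean at most $q/(2d)$. The edges of one node change it by at most $2d^{-7}$. By McDiarmid's inequality, the bound fails with probability at most $e^{-qd^2/8}$. There are at most $3^{dq}$ pairs $(Z,O)$.

(iii) \emph{The set $B$ of nodes that lie on a cycle shorter than $g$, or on a check of degree above $2d^{10}$, has size at most $q$.} Its expected size is at most $qd^{11}e^{-d^{10}/3}+O_{d,g}(1)\le q/2$, so this holds with probability at least $1/2$.

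Fix such a graph and delete $B$. Let $J$ be an ETS with $|J|\le2t$. Let $X$ be disjoint from $J$, and suppose that all but at most $qd$ nodes of $X$ have a check in $\Ge(J)$. We claim that $(J,X)$ is $a$-feasible and has an available node.

To see this, take $y$ from (ii) with $Z=\Ge(J)$ and $O=\Go(J)$. Set it to zero on $J\cup X\cup B$, which lowers $|y|$ by at most $3qd^{-7}$. Then decrease its entries, check by check, until $y(c)\le\mu_c$ for all $c$. This lowers $|y|$ by at most $q/d$ more. Now $|y|\le q$, and
\[
\sum_c(\mu_c-y(c))\le q/d+d\,(3qd^{-7}+q/d)\le2q.
\]
Thus $x=y+\one_J$ satisfies \eqref{e:lp}. Also $y\neq0$, since $\sum_c\mu_c=dq$. This proves the claim.

Next, an $a$-feasible state $(I,X)$ with $t\le|I|\le2t$ is not terminal. Otherwise \eqref{e:mass} would give $s_c=1$ on $\Go(I)$, whereas $|\Go(I)|\ge dt-2q\ln d>a$ by (i).

Grow an ETS from one node to size $2t$, with $X=\emptyset$. Add a candidate whenever there is one, and any available node otherwise. A new component is started only at a terminal state, and the older components never grow after that. Since no state of size $t$ or more is terminal, the last component has at least $t$ nodes. We thus have a connected ETS $I_0$ of size $t$. Choose $v\in I_0$.

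Descend any branch-and-bound tree at $v$ as follows, writing $J=I\cup I_0$. Include the splitting node if it is in $I_0$. If it is not in $I_0$ and has a check in $\Ge(J)$, exclude it. In all other cases the split is \emph{free}, and either child may be taken. The set $J$ remains an ETS. Suppose that we have passed at most $qd$ free splits, at most $t$ of them by inclusion. By the claim, $(J,X)$ is $a$-feasible, and hence so is $(I,X)$. The state is not terminal: either $I_0\subseteq I$ and $t\le|I|\le2t$, or $I_0\setminus I$ contains a candidate. It is therefore not a leaf. The $\binom{qd}{t}\ge d^{\,t}$ ways of placing $t$ inclusions among $qd$ free splits all lead to different states, which gives the stated bound.
\end{IEEEproof}

\section{Trapping Sets That Survive Random Shortening}

Absorbing sets may have $b$ close to $da/2$, and are far too numerous for the count of Theorem~\ref{t:list}. To remove them, we compare their check degrees with those produced by independent choices.

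Fix $0<\rho<1$, and let $P_\rho$ contain each node independently with probability $\rho$. For a nonempty set $S$, choose an edge of $G(S)$ uniformly, and let $Y_S$ be the degree of its check in $G(S)$, minus one. A \emph{$\rho$-sum} is a finite sum of independent Bernoulli variables, each of mean at most $\rho$. A \emph{$\rho$-test} is an eventually constant function $\varphi:\{0,1,2,\dots\}\to\mathbb R$ such that $\E\varphi(Y)\le0$ for every $\rho$-sum $Y$. We will show that the relevant subsets of $P_\rho$ nearly satisfy the same inequality.

We work in two settings. In both, $K\ge2$ is a fixed integer, $C$ is a large constant, and the girth is at least 6.
\begin{itemize}
\item \textbf{Setting 1.} We have $d\ge C\ell^{2K}$. The family $\F$ consists of the nonempty sets $S$, of any size, whose checks have degree at most $K$ in $G(S)$. For $K=2$, these are all the ETSs.
\item \textbf{Setting 2.} We have $d\ge C$, all checks have degree $D$, and the second largest eigenvalue of the real matrix $H^TH$, counted with multiplicity, is at most $Kd$. The family $\F$ consists of all nonempty sets of size at most $n/(32D)$.
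\end{itemize}

In Setting 2, interlacing with a $2\times2$ principal submatrix of $HH^T$ gives $D-1\le Kd$. In both settings, $\ell/\sqrt d$ is thus as small as we wish when $C$ is large. In Setting 2, separating the all-one eigenvector gives
\begin{equation}\label{e:mix}
\one_U^TH^TH\one_S\le d|U|/32+Kd\sqrt{|U||S|}\qquad(U\subseteq L,\ S\in\F).
\end{equation}
For $U=S$, the left side equals $d|S|(1+\E Y_S)$. Consequently,
\begin{equation}\label{e:mean}
\E Y_S\le K\qquad(S\in\F),
\end{equation}
and this is immediate in Setting 1 as well.

Fix $0<\delta\le1/4$, with $\delta=1/4$ in Setting 2. A set $S\in\F$ is \emph{solid} if it is connected and each of its nodes is adjacent to at least $\delta d$ of its other nodes. Our first step confines solid sets to a small number of small regions, which we call \emph{windows}. Let $\Lambda=(dD)^2$ in Setting 1 and $\Lambda=(32K)^2+1$ in Setting 2.

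\begin{lemma}\label{l:window}
Let $C$ be large. For every node $v$ and every $a$, there is a family of $\exp(O_\delta(a\ell/\sqrt d))$ sets, each of size at most $\Lambda a$, such that every solid set of size $a$ containing $v$ lies in one of them.
\end{lemma}

\begin{IEEEproof}
Let $S$ be such a solid set. Start with $A=\{v\}$. While some node of $S$ has distance exactly 3 from $A$, measured inside $S$, add one such node to $A$. At the end, all of $S$ is within distance 2 of $A$. The nodes of $A$ have disjoint neighborhoods in $S$, so $|A|\le a/(\delta d)$. Traversing a tree shows that $A$ is the set of stops of a walk from $v$ with $2\lfloor a/(\delta d)\rfloor$ jumps, each over a distance between 0 and 3. A ball of radius $i$ has at most $(dD)^i$ nodes, so there are at most $(dD)^{6a/(\delta d)}$ choices for $A$. The set $W_0$ of all nodes within distance 2 of $A$ contains $S$ and has size at most $a(dD)^2$. This settles Setting 1.

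In Setting 2, let $U\supseteq S$ consist of the nodes adjacent to at least $d/16$ nodes of $S$. By \eqref{e:mix}, $|U|\le(32K)^2a$. Let $T$ contain each node of $S$ independently with probability $1/\sqrt d$, and let $W_T$ consist of the nodes adjacent to at least $\sqrt d/8$ nodes of $T$. By the Chernoff bounds, a given node of $S$ lies outside $W_T$ with probability at most $e^{-\sqrt d/48}$. The same bound holds for the probability that a given node outside $U$ lies in $W_T$. At most $adD$ nodes are adjacent to $S$. By Markov's inequality, some $T$ therefore satisfies
\[
|T|+|S\setminus W_T|\le5a/\sqrt d,\qquad|W_T\setminus U|\le a.
\]
The window $W_T\cup S$ has size at most $\Lambda a$. It is determined by the subsets $T$ and $S\setminus W_T$ of $W_0$, for which there are $\exp(O(a\ell/\sqrt d))$ choices.
\end{IEEEproof}

Let $h$ be a function on the nonnegative integers with $h(0)=0$. Let $F_c$ be the multilinear polynomial that equals $h(y(c))$ for $y\in\{0,1\}^L$, and put $F_h=\sum_cF_c$. For $y\in[0,1]^L$, the value $F_c(y)$ is the expectation of $h$ at a sum of independent Bernoulli variables with means $y_u$, $u\in N(c)$. The next lemma treats a single window.

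\begin{lemma}\label{l:one}
Let $0<\kappa\le1$ and $0<p<1$ satisfy
\begin{equation}\label{e:p}
p\,\ln\Lambda\,\ln(\Lambda/p)\le10^{-5}\kappa^4 .
\end{equation}
Suppose that $|h(j+1)-h(j)|\le1$ for all $j$, and that $F_h(z)\le-\kappa d|z|$ for all $z\in[0,\rho]^L$. In Setting 1, put $V=(5/p)^K$. In Setting 2, suppose that $h(j+1)-h(j)=\sum_i\alpha_i\sigma_i^{\,j}$ is a finite sum with all $\sigma_i\in[1-p,1]$, and put $V=(\sum_i|\alpha_i|)^2$. Assume that $V\le\kappa^2d/36$.

If $|W|\le\Lambda a$, then the probability that $W\cap P_\rho$ contains a set $S\in\F$ of size $a$ with $F_h(\one_S)\ge\kappa da$ is at most $e^{-\kappa^2a/40}$.
\end{lemma}

\begin{IEEEproof}
Fix $S\in\F$ with $S\subseteq W$, $|S|=a$ and $F_h(\one_S)\ge\kappa da$, and write $x=\one_S$. From a few small subsets of $S$, we will construct a weight vector that gives $S$ more weight than $P_\rho$ is likely to have.

\underline{Estimating the gradient.} Let $z\in[0,\rho]^L$ be supported on $W$. Define
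\[
\lambda_u(y)=\frac1d\int_0^1\partial_uF_h\big((1-t)z+ty\big)\,\mathrm{d}t .
\]
Then $|\lambda_u(x)|\le1$, and
\begin{equation}\label{e:ftc}
\sum_u(x_u-z_u)\lambda_u(x)=\frac{F_h(x)-F_h(z)}{d}\ge\kappa(a+|z|).
\end{equation}
Let $T$ contain each node of $S$ independently with probability $p$. By multilinearity, $\lambda_u(\one_T/p)$ has mean $\lambda_u(x)$. It is the average of $d$ terms, one for each check $c$ of $u$. The term of $c$ depends only on $T\cap N(c)\setminus\{u\}$. By the girth condition, the terms are independent.

Each term has second moment at most $V$. To see this, let $y=(1-t)z+t\one_T/p$. Then $y_w\in[0,1/p]$ for $w\in T$, and $y_w\in[0,1]$ otherwise. In Setting 1, the multilinear polynomial $\partial_uF_c$ is bounded by 1 on $\{0,1\}^L$, so
\[
|\partial_uF_c(y)|\le\prod_{w\in N(c)\setminus\{u\}}\big(|y_w|+|1-y_w|\big)\le(2/p)^{|T\cap N(c)|}.
\]
The square of the right side has mean at most $(1+4/p)^K\le V$. In Setting 2,
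\[
\partial_uF_c(y)=\sum_i\alpha_i\prod_{w\in N(c)\setminus\{u\}}\big(1-(1-\sigma_i)y_w\big),
\]
and all the factors lie in $[0,1]$.

Thus $\lambda_u(\one_T/p)$ has standard deviation at most $\sqrt{V/d}\le\kappa/6$. Let $\hat\lambda_u$ be the point of $[-1,1]$ nearest to it. Then $\E|\hat\lambda_u-\lambda_u(x)|\le\kappa/6$. By Markov's inequality, each of the events
\[
|T|>3pa,\qquad\sum_u(x_u+z_u)|\hat\lambda_u-\lambda_u(x)|>\frac\kappa2(a+|z|)
\]
has probability at most $1/3$. By \eqref{e:ftc}, there is a set $T\subseteq S$ with $|T|\le3pa$ such that
\begin{equation}\label{e:gain}
\sum_u(x_u-z_u)\hat\lambda_u\ge\frac\kappa2(a+|z|).
\end{equation}
The vector $\hat\lambda$ is determined by $z$ and $T$, without further knowledge of $S$.

\underline{Constructing the weights.} Let $f(s)=\ln(1+e^s)$. For $\Phi\in\mathbb R^W$, define
\[
\Psi=\sum_{u\in W}\big(x_u\Phi_u-\rho f(\Phi_u)\big).
\]
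Start from $\Phi_u=-\ln\Lambda$ for all $u$, so that $\Psi\ge-a\ln\Lambda-a\ge-2a\ln\Lambda$. In each round, put $z_u=\rho f'(\Phi_u)\in[0,\rho]$ on $W$, choose $T$ as in \eqref{e:gain}, and add $\kappa\hat\lambda_u/4$ to each $\Phi_u$. Since $0<f''\le f'$, we have $f(s+\theta)\le f(s)+(\theta+\theta^2)f'(s)$ for $|\theta|\le1/4$. Each round therefore increases $\Psi$ by at least
\[
\frac{\kappa^2}8(a+|z|)-\frac{\kappa^2}{16}|z|\ge\frac{\kappa^2a}8 .
\]
After $m=\lceil32\kappa^{-2}\ln\Lambda\rceil$ rounds, $\Psi\ge m\kappa^2a/16$. Put $\xi_u=4\max(\Phi_u,0)/(m\kappa)$ on $W$, and $\xi_u=0$ elsewhere. Then $\xi\in[0,1]^L$. As $f(s)\ge\max(s,0)$,
\begin{equation}\label{e:xi}
\sum_{u\in S}\xi_u\ge\rho|\xi|+\kappa a/4 .
\end{equation}

\underline{The union bound.} By \eqref{e:xi}, $\rho|\xi|\le a$. For a fixed $\xi$ with this property, $\sum_{u\in P_\rho}\xi_u$ has mean $\rho|\xi|$ and variance at most $a$. If $S\subseteq P_\rho$, this sum exceeds its mean by at least $\kappa a/4$. By Bernstein's inequality, that event has probability at most $e^{-\kappa^2a/35}$. The vector $\xi$ is determined by a sequence of $m$ subsets of $W$ of size at most $3pa$. As $S$ varies, the number of vectors $\xi$ is thus at most $(\Lambda/p)^{3pam}$, which is at most $e^{\kappa^2a/1000}$ by \eqref{e:p}. Multiplying the two bounds proves the lemma.
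\end{IEEEproof}

\begin{proposition}\label{p:transfer}
Let $\varphi$ be a $\rho$-test and $\eta>0$. There are positive constants $c_1$ and $C_1$, depending only on $\rho,K,\delta,\varphi,\eta$, such that the following holds in both settings when $C\ge C_1$. For every node $v$, the probability that $v$ belongs to a solid set $S\subseteq P_\rho$ with $\E\varphi(Y_S)\ge\eta$ is at most $e^{-c_1d}$.
\end{proposition}

\begin{IEEEproof}
Let $h_0(0)=0$ and $h_0(j)=j(\varphi(j-1)-\eta/2)/B_0$ for $j\ge1$. The increments of $h_0$ are eventually constant, so we can choose $B_0\ge\eta$ to make them at most $1/2$ in absolute value. Put $\kappa=\eta/(4B_0)$. If $\E\varphi(Y_S)\ge\eta$, then $F_{h_0}(\one_S)\ge2\kappa d|S|$. If $Y=\sum_uZ_u$ is a $\rho$-sum with $\E Z_u=z_u$, then
\[
\E h_0(Y)=\frac1{B_0}\sum_uz_u\Big(\E\varphi(Y-Z_u)-\frac\eta2\Big)\le-2\kappa\sum_uz_u,
\]
because each $Y-Z_u$ is a $\rho$-sum. Hence $F_{h_0}(z)\le-2\kappa d|z|$ on $[0,\rho]^L$.

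In Setting 1, take $h=h_0$ and $p=c_0/\ell^2$. Since $\ln\Lambda\le2\ell$, condition \eqref{e:p} holds for a small $c_0$ depending only on $\kappa$. Then $V=(5/c_0)^K\ell^{2K}\le\kappa^2d/36$ for large $C$.

In Setting 2, $\Lambda$ is a constant, so we can fix a constant $p$ satisfying \eqref{e:p}. The sequences $(\sigma^j)_{j\ge0}$ with $1-p\le\sigma<1$ span a dense subspace of the sequences tending to zero, in the supremum norm. This follows from the Hahn--Banach theorem: an absolutely summable sequence annihilating all of them defines a power series that vanishes on an interval, and so is zero. Allowing also $\sigma=1$, we can approximate the increments of $h_0$ uniformly within $\kappa$ by a finite sum $\sum_i\alpha_i\sigma_i^{\,j}$. Let $h$ have these increments and $h(0)=0$. Its increments are at most 1 in absolute value, and $|h(j)-h_0(j)|\le\kappa j$. Thus $|F_h(y)-F_{h_0}(y)|\le\kappa d|y|$ on $[0,1]^L$. Here $V$ does not depend on $d$, so again $V\le\kappa^2d/36$ for large $C$.

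In both settings, Lemma~\ref{l:one} applies, and every $S$ with $\E\varphi(Y_S)\ge\eta$ has $F_h(\one_S)\ge\kappa d|S|$. For large $C$, Lemma~\ref{l:window} gives at most $e^{\kappa^2a/80}$ windows for each size $a$. A solid set has more than $\delta d$ nodes. The probability in question is therefore at most $\sum_{a>\delta d}e^{-\kappa^2a/80}$, which is at most $e^{-\kappa^2\delta d/160}$ for large $C$.
\end{IEEEproof}

\section{Elimination of Trapping Sets by Shortening}

\subsection{Motivating Examples}

The first example limits what any choice of columns can achieve.

\begin{example}\label{x:pg}
Let $q$ be a power of 2. Take the points of the projective plane $\mathrm{PG}(2,q)$ as nodes and its lines as checks \cite{KLF}, so that $d=D=q+1$. For any fixed $K$ and $C$, these codes are in Setting 1 once $q$ is large. A hyperoval is a set of $d+1$ points, no three of them collinear. Any $j$ of its points form a $(j,\,j(d+1-j))$ ETS, which is absorbing if $j-1>d/2$.

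Hyperovals exist in this plane, and by symmetry every point lies in the same number of them. By averaging, every set of at least $\rho n$ nodes contains $j\ge\rho(d+1)$ points of some hyperoval. It thus contains an $(a,b)$ ETS with $b\le(1-\rho)(d+1)a$. If $\rho>1/2+1/(2d+2)$, it contains an elementary absorbing set.
\end{example}

The second example shows that the eigenvalue condition of Setting 2 does not by itself exclude small trapping sets.

\begin{example}\label{x:gq}
Take the points and lines of the symplectic generalized quadrangle $W(q)$ \cite{PT}. Here $d=D=q+1$, $n=(q+1)(q^2+1)$, and the second eigenvalue of $H^TH$ is $2q$. For large $q$, this code is in Setting 2 with $K=2$. A hyperbolic line and its polar form a $(2q+2,0)$ ETS, so the minimum distance is at most $2q+2$. This is far below $n/(32D)=(q^2+1)/32$.
\end{example}

\subsection{Dominant Trapping Sets and Absorbing Sets}

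We first reduce sets with few degree-one checks to solid sets.

\begin{lemma}\label{l:peel}
Let $0<\beta<1$. If $S\in\F$ and $b_1(S)<\beta d|S|$, then $S$ has a connected subset $S'\in\F$ with $b_1(S')<\beta d|S'|$ in which every node is adjacent to more than $(1-\beta)d/2$ other nodes.
\end{lemma}

\begin{IEEEproof}
Take a minimal subset $S'$ satisfying the strict inequality. It is nonempty and lies in $\F$. It is connected because $b_1$ is additive over components. Suppose that one of its nodes has only $j\le(1-\beta)d/2$ checks of degree two or more in $G(S')$. Removing that node lowers $b_1$ by at least $(d-j)-j\ge\beta d$, which contradicts minimality. By the girth condition, different checks of a node lead to different adjacent nodes.
\end{IEEEproof}

\begin{theorem}\label{t:short}
For every $K\ge2$ and $0<\rho<1$, there are positive constants $C$ and $\gamma$ with the following property. In Setting 1, and also in Setting 2, there is a set $P$ of at least $\rho n$ nodes such that every $S\in\F$ contained in $P$ satisfies:
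\begin{enumerate}
\item[(i)] $b_1(S)\ge\gamma d|S|>|S|$. In particular, $S$ is not a dominant trapping set, a stopping set, or the support of a codeword.
\item[(ii)] If $\rho<1/2$, some node of $S$ has more unsatisfied than satisfied checks. In particular, $S$ is not absorbing.
\end{enumerate}
In Setting 1, the conclusion of (ii) is false for every $\rho>1/2$, whatever the value of $C$.
\end{theorem}

\begin{IEEEproof}
Fix $\rho'$ with $\rho<\rho'<1$, and with $\rho'<1/2$ if $\rho<1/2$. Take $\delta=1/4$. Write $[\,\cdot\,]$ for the indicator of a condition, and let
\[
\psi(i)=[\,i<2K\,]-1/4 .
\]
By \eqref{e:mean} and Markov's inequality, $\E\psi(Y_S)\ge1/4$ for all $S\in\F$. Below, $Y$ denotes a $\rho'$-sum whose terms have means $z_u$. Its variance is at most $\E Y$. If $\E Y\ge8K$, Chebyshev's inequality gives $\Pr(Y<2K)\le16/(9\,\E Y)\le1/4$, and so $\E\psi(Y)\le0$.

\underline{A test for (i).} Let $\gamma_1=(1-\rho')^{8K/\rho'}$ and $\gamma=\gamma_1/8$. Define
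\[
\varphi_1(i)=\gamma_1\psi(i)-[\,i=0\,].
\]
If $\E Y\ge8K$, then $\E\varphi_1(Y)\le0$ by the above. Otherwise, concavity of the logarithm gives $1-z_u\ge(1-\rho')^{z_u/\rho'}$, so $\Pr(Y=0)\ge\gamma_1$, and again $\E\varphi_1(Y)\le0$. Thus $\varphi_1$ is a $\rho'$-test. If $S\in\F$ has $b_1(S)<\gamma d|S|$, Lemma~\ref{l:peel} gives a solid subset $S'$ with $\Pr(Y_{S'}=0)<\gamma$. Hence $\E\varphi_1(Y_{S'})\ge\gamma_1/8$.

\underline{A test for (ii).} Suppose that $\rho'<1/2$, and let $\gamma_2=(1-2\rho')^{8K/\rho'}$. Put $\chi(i)=(-1)^i$ for $i<16K/\gamma_2$, and $\chi(i)=1$ otherwise. Define
\[
\varphi_2(i)=\gamma_2\psi(i)-\chi(i).
\]
We have
\[
\E\chi(Y)\ge\E(-1)^Y=\prod_u(1-2z_u)>0,
\]
and the product is at least $\gamma_2$ if $\E Y<8K$. Thus $\varphi_2$ is a $\rho'$-test. Suppose that every node of some $S\in\F$ has at least as many satisfied as unsatisfied checks. Any component $S'$ of $S$ is then solid, and $\E(-1)^{Y_{S'}}\le0$. By \eqref{e:mean},
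\[
\E\chi(Y_{S'})\le2\Pr(Y_{S'}\ge16K/\gamma_2)\le\gamma_2/8 .
\]
Hence $\E\varphi_2(Y_{S'})\ge\gamma_2/8$.

\underline{The set $P$.} Remove from $P_{\rho'}$ every node that belongs to a solid set $S'\subseteq P_{\rho'}$ with $\E\varphi_1(Y_{S'})\ge\gamma_1/8$. If $\rho<1/2$, do the same for $\varphi_2$ and $\gamma_2/8$. Call the remaining set $P$. It satisfies (i) and (ii), provided that $C>1/\gamma$. By Proposition~\ref{p:transfer}, $\E|P|\ge(\rho'-2e^{-c_1d})n$ for a constant $c_1>0$. This is at least $\rho n$ for large $C$, so some outcome has $|P|\ge\rho n$.

The last assertion of the theorem follows from Example~\ref{x:pg}.
\end{IEEEproof}

\begin{remark}
If $n$ is polynomial in $d$, as in both examples, then $ne^{-c_1d}\to0$. With high probability nothing has to be removed from $P_{\rho'}$, so a random choice of columns works without any search.
\end{remark}

The \emph{sequential bit-flipping decoder} repeatedly flips a bit that has more unsatisfied than satisfied checks. The argument of Sipser and Spielman \cite{SS} turns Theorem~\ref{t:short} into a guarantee for this decoder.

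\begin{corollary}\label{c:flip}
In Setting 2, the shortened code of Theorem~\ref{t:short} has no stopping set, and no nonzero codeword, of size at most $n_0=\lfloor n/(32D)\rfloor$. If $\rho<1/2$, sequential bit flipping corrects every pattern of fewer than $\gamma n_0$ errors.
\end{corollary}

\begin{IEEEproof}
The first statement follows from (i). For the second, the number of unsatisfied checks starts below $\gamma dn_0$ and decreases with every flip. By (i), the set of erroneous bits never has size $n_0$. Its size changes by one at each flip, so it stays below $n_0$. By (ii), the decoder cannot stop while this set is nonempty.
\end{IEEEproof}

For instance, when $q$ is large, deleting one percent of the columns in Example~\ref{x:gq} raises the minimum distance from at most $2q+2$ to more than $(q^2+1)/32$.

\subsection{The Optimal Tradeoff for ETSs}

For elementary sets, we can determine the best constant in Theorem~\ref{t:short}(i).

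\begin{theorem}\label{t:trade}
Let $\rho,\beta\in(0,1)$. If $\rho+\beta<1$, there is a constant $C$ such that every Tanner graph with girth at least 6 and $d\ge C\ell^4$ has a set of at least $\rho n$ nodes in which every $(a,b)$ ETS satisfies $b\ge\beta da$. If $\rho+\beta>1$, there is no such constant.
\end{theorem}

\begin{IEEEproof}
The second statement follows from Example~\ref{x:pg}. For the first, use Setting 1 with $K=2$ and $\delta=(1-\beta)/4$. Fix $\rho'$ with $\rho<\rho'<1-\beta$, and define
\[
\varphi_3(i)=[\,i=1\,]-\rho'-(2/\rho')[\,i=2\,].
\]
Let $Y$ be a $\rho'$-sum and $\pi_i=\Pr(Y=i)$. Let $q_u\le\rho'$ be the probability that term $u$ is the only term equal to 1, so that $\pi_1=\sum_uq_u$. The probability that exactly the terms $u$ and $w$ equal 1 is $q_uq_w/\pi_0\ge q_uq_w$. Therefore
\[
2\pi_2\ge\pi_1^2-\sum_uq_u^2\ge\pi_1(\pi_1-\rho')\ge\rho'(\pi_1-\rho'),
\]
and $\varphi_3$ is a $\rho'$-test. By Lemma~\ref{l:peel}, an ETS with $b<\beta da$ contains a solid ETS $S'$ with $\Pr(Y_{S'}=1)>1-\beta$. Since $Y_{S'}\le1$, we get $\E\varphi_3(Y_{S'})\ge1-\beta-\rho'>0$. Remove the nodes of all such solid sets from $P_{\rho'}$. By Proposition~\ref{p:transfer}, the expected number of remaining nodes is at least $\rho n$ when $C$ is large.
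\end{IEEEproof}

\section{Conclusion}

We considered variable-regular LDPC codes of girth at least 6 whose variable degree is large compared with a power of the logarithm of the check degree. In every such code, a connected dominant ETS can be grown layer by layer by a fixed rule that needs few corrections. This gave an exhaustive search whose exponential base tends to one, and a matching lower bound for branch-and-bound with the relaxation \eqref{e:lp}. We also showed that shortening removes all dominant ETSs at an arbitrarily small cost in length, and all elementary absorbing sets at the sharp threshold of one half. For regular graphs with second singular value $O(\sqrt d)$, the same operation removes dominant trapping sets and absorbing sets of every structure up to size $n/(32D)$.

Several questions remain. Theorem~\ref{t:lower} concerns search trees, and we do not know whether the count in Theorem~\ref{t:list} is tight. We also do not know whether the bound on the largest check degree in Setting 1 can be replaced by the average bound \eqref{e:mean}. Finally, it would be valuable to find how much shortening is needed at the small variable degrees used in practice.

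\end{document}
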